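# The statistical price of tuning singular value thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized estimators depend on a hyperparameter that must be chosen from the data. For quadratic penalties and Gaussian noise of variance $\sigma^2$ this choice is essentially free: in any dimension, the risk of the best hyperparameter can be matched up to an additive $O(\sigma^2)$. We show that this fails for convex penalties, and we determine the price for the nuclear norm up to logarithmic factors. When denoising a symmetric $d\times d$ matrix, every estimator exceeds the risk of optimally tuned singular value thresholding by $c\sigma^2d^{1/4}$ on some rank-one signal. We also give a polynomial-time procedure whose excess risk is $O(\sigma^2d^{1/4}\log^3 d)$ for every signal. As a consequence, the rate $\sigma^2\log M$ for aggregating $M$ affine estimators does not extend to convex-regularized estimators, even for $M=2$.

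## 1 Introduction

Penalized least squares estimators balance data fit against a penalty through a regularization parameter. Examples are ridge regression, the Lasso and nuclear norm regularization, which in the denoising setting is known as *singular value thresholding* (Cai et al., 2010). The best value of the parameter depends on the unknown signal. The risk that a data-driven method incurs beyond the risk at that value is its *regret*. We call the smallest achievable worst-case regret the *price of tuning*.

For estimators that are linear in the observations this price is well understood. Any $M$ affine estimators with bounded linear part can be combined with regret $O(\sigma^2\log M)$, without holding out data (Bellec, 2018). For the path of a quadratic penalty the regret is $O(\sigma^2)$, whatever the dimension, the grid of parameters and the optimal risk (Bellec and Yang, 2020).

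Much less is known for other convex penalties. Stein's unbiased risk estimate (SURE; Stein, 1981) still applies, but its general guarantees have remainders that can be polynomial in the dimension (Bellec and Zhang, 2021). To our knowledge, it has remained open whether a better procedure could make the tuning of every convex penalty free up to logarithms. We answer this question in the negative. Our contributions are the following:

- We prove that tuning singular value thresholding costs at least $c\sigma^2d^{1/4}$, for any method and with only two candidate parameters.
- We show that aggregation along the path attains this rate up to a factor $\log^3d$, with no assumption on the signal.
- We deduce that aggregating $M$ convex-regularized estimators in $\mathbb R^n$ can cost $c\sigma^2(\log M)^{7/8}n^{1/8}$.

**Notation.** $\mathbb S_d$ is the space of real symmetric $d\times d$ matrices with the trace inner product. The Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. For $F:\mathbb S_d\to\mathbb S_d$, we write $\nabla F$ for the Jacobian, $\|\nabla F\|$ for its Frobenius norm and $\operatorname{div}F$ for its trace. Scalar functions act on matrices through their eigenvalues. We set $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$ and $\varphi[x,x]=\varphi'(x)$. The letters $c,C$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

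### 1.1 Problem setting

We observe $Y=\mu+W$, where $\mu\in\mathbb S_d$ is unknown and $W/\sigma$ is a standard Gaussian vector of $\mathbb S_d$. The eigenvalues of $Y$ are $y_1,\dots,y_d$. Singular value thresholding is the estimator

$$f_\lambda(Y)=\operatorname*{arg\,min}_{X\in\mathbb S_d}\ \tfrac12\|Y-X\|^2+\lambda\|X\|_*=s_\lambda(Y),\qquad s_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+,$$

with $f_\infty=0$. The risk of an estimator $h$ is $R(h,\mu)=\mathbb E\|h(Y)-\mu\|^2$, and the price of tuning is

$$\mathcal P_d=\inf_h\ \sup_{\mu\in\mathbb S_d}\Big\{R(h,\mu)-\inf_{\lambda\in[0,\infty]}R(f_\lambda,\mu)\Big\}.$$

The outer infimum runs over all estimators. A lower bound on $\mathcal P_d$ therefore applies to every rule for selecting $\lambda$, and also to methods that leave the path. Randomization does not help, by Jensen's inequality.

We write $\kappa=\sigma\sqrt{d/2}$, so that the spectrum of $W$ approximately fills $[-2\kappa,2\kappa]$.

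## 2 Aggregation along the thresholding path

The procedure averages the estimators on a fine grid of thresholds. It is the $Q$-aggregation method (Dai et al., 2012; Bellec, 2018), with the trace of a linear smoother replaced by the divergence.

> **Algorithm 1.** Let $\Lambda=\{\kappa jd^{-2}:j=0,1,\dots,3d^2\}$.
>
> (i) For $\lambda\in\Lambda$, compute $f_\lambda(Y)$ and $\operatorname{div}f_\lambda(Y)=\sum_{i\le j}s_\lambda[y_i,y_j]$.
>
> (ii) For a probability vector $q$ on $\Lambda$, let $f_q=\sum_\lambda q_\lambda f_\lambda$. Find a minimizer $\hat q$ of
> $$H(q)=\tfrac12\|f_q-Y\|^2+\sum_\lambda q_\lambda\Big(\tfrac12\|f_\lambda-Y\|^2+2\sigma^2\operatorname{div}f_\lambda\Big).$$
>
> (iii) Return $\hat f=f_{\hat q}$.

This requires one eigendecomposition and one convex quadratic program. Step (i) uses the Daleckii–Krein formula (Bhatia, 1997, §V.3): if $\varphi$ is $C^1$ near the spectrum of $Y$, then the Jacobian of $Y\mapsto\varphi(Y)$ is symmetric with eigenvalues $\varphi[y_i,y_j]$, $i\le j$. Almost surely, no eigenvalue lies at a kink of the functions that we use.

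### 2.1 Related work

We discuss the closest results and the origin of our tools.

**Linear estimators.** Kneip (1994) analyzed selection by unbiased risk estimation among ordered smoothers. Regret of order $\sigma^2\log M$ was obtained for projections by Leung and Barron (2006), and for affine estimators by Dalalyan and Salmon (2012) and Bellec (2018). Bellec and Yang (2020) removed the logarithm for quadratic penalties. We use the deterministic inequality for $Q$-aggregation from Bellec (2018).

**Nonlinear estimators.** Bellec and Zhang (2021) prove oracle inequalities for SURE selection among Lipschitz estimators. Their remainder involves the squared Jacobians of differences of candidates, whose traces are a priori as large as $d^2$ here. Barnhard (2026) studies SURE-based averaging of nonlinear maps under regularity conditions. For singular value thresholding, Candès et al. (2013) derived SURE and Donoho and Gavish (2014) computed the asymptotic minimax risk.

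**Random matrices.** Our upper bound uses the self-consistent equation of Pastur (1972), in the subordination form studied by Biane (1997). Local versions are known under regularity assumptions on the spectrum of $\mu$ (Lee et al., 2016), and Aizenman et al. (2017) bound the density of eigenvalues for arbitrary $\mu$. We need a bound for arbitrary $\mu$ that improves near the top of the spectrum. We derive it from the Gaussian change of variables formula (Ramer, 1974).

Our lower bound takes place just below the spectral transition of Baik et al. (2005). Below this transition, likelihood ratios are known to behave like powers of determinants (Onatski et al., 2013; Baik and Lee, 2016) and to have controlled second moments (Perry et al., 2018). The last step is a constrained risk argument in the manner of Brown and Low (1996).

## 3 Analysis

In this section we show that

$$c\,\sigma^2d^{1/4}\ \le\ \mathcal P_d\ \le\ C\sigma^2d^{1/4}\log^3d .$$

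We work under two conditions:

- **(A1) Gaussian noise.** The model is that of Section 1.1, and $\sigma$ is known.
- **(A2) Large dimension.** $d$ exceeds an absolute constant.

Nothing is assumed about the rank or the norm of $\mu$. We first bound the Jacobian of the difference of two estimators (Theorem 1), then deduce the regret of Algorithm 1 (Theorem 2), and finally show that its exponent is optimal (Theorem 3). The proofs are given in the appendix. Throughout,

$$L=\log d,\qquad D=d^{1/4}L.$$

**Theorem 1 (The Jacobian is controlled by the distance).** *For every $\mu$, with probability at least $1-2d^{-12}$, all $a,b\in\Lambda$ satisfy*

$$\|\nabla(f_a-f_b)(Y)\|^2\le CLD\Big(D+\frac{\|f_a(Y)-f_b(Y)\|^2}{\sigma^2}\Big).$$

The error of SURE in comparing two estimators is governed by their distance and by the Jacobian of their difference. Aggregation compensates for the distance. Theorem 1 lets it compensate for the Jacobian too, at the cost of a factor $LD$.

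**Theorem 2 (Upper bound).** *For every $\mu$, with probability at least $1-d^{-10}$, the output of Algorithm 1 satisfies*

$$\|\hat f-\mu\|^2\le\inf_{\lambda\in[0,\infty]}\|f_\lambda-\mu\|^2+C\sigma^2d^{1/4}\log^3d.$$

*Moreover, $R(\hat f,\mu)\le\inf_\lambda R(f_\lambda,\mu)+C\sigma^2d^{1/4}\log^3d$.*

**Theorem 3 (Lower bound).** *There is a threshold $\lambda_*$, depending only on $d$ and $\sigma$, with the following property. For every estimator $h$ there is a rank-one $\mu$ with $\|\mu\|\le\kappa$ such that*

$$R(h,\mu)\ge\min\{R(f_{\lambda_*},\mu),\,R(f_\infty,\mu)\}+c\,\sigma^2d^{1/4}.$$

The proof considers rank-one signals at relative distance $t$ below the spectral transition. For a random direction, the best possible improvement over the zero estimator is of order $\sigma^2/t$. Thresholding achieves a constant fraction of it when $t\asymp d^{-1/4}$. However, the data do not reliably distinguish $t$ from a large constant multiple of $t$. An estimator that collects the improvement in the first case overfits in the second.

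The optimal risk $R^*$ in Theorem 3 is at most $\sigma^2d/2$. Hence no regret bound of order $\sigma^2(1+R^*/\sigma^2)^{\alpha}$ with $\alpha<1/4$ can hold either. The lower bound also adds up over several hyperparameters.

**Corollary 4 (Aggregation of proximal estimators).** *Let $k\ge1$, $M=2^k$ and $n=kd(d+1)/2$. In the model $N(\mu,\sigma^2I_n)$ there are $M$ estimators, each the proximal map of a convex penalty, against the best of which every estimator has worst-case regret at least $c\sigma^2(\log M)^{7/8}n^{1/8}$.*

## 4 Discussion and future work

Convexity of the penalty does not make tuning free, and for the nuclear norm the price is $\sigma^2d^{1/4}$ up to logarithms. We close with some questions that remain.

The **worst convex penalty** is unknown. For two estimators in $\mathbb R^n$, Corollary 4 gives the lower bound $c\sigma^2n^{1/8}$. The proof of Theorem 2 with the trivial estimate $\|\nabla F\|^2\le4n$ gives an upper bound of order $\sigma^2n^{1/2}$.

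Algorithm 1 returns an average of points on the path. We do not know the price of **selecting a single threshold**, which may be larger. We have not optimized the logarithmic factor.

Finally, our proofs are written for symmetric matrices and a known noise level. Extensions to **rectangular matrices and matrix completion** would be of interest.

# Appendix

By scale invariance we take $\kappa=1$, that is, $\sigma^2=2/d$. Then $W$ is a GOE matrix with density proportional to $e^{-d\|W\|^2/4}$, and $\mathbb P(\|W\|_{\rm op}>3)\le2e^{-d/4}$.

## A Upper bound

For a Lipschitz map $F:\mathbb S_d\to\mathbb S_d$ we write $S(F)=\langle W,F(Y)\rangle-\sigma^2\operatorname{div}F(Y)$.

**Lemma 5 (Exponential Stein inequality).** *Let $F$ be $\ell$-Lipschitz, $0<\tau\le1/(2\ell)$ and $x>0$. With probability at least $1-e^{-x}$,*

$$S(F)\le\tau\Big(\tfrac12\|F(Y)\|^2+\sigma^2\|\nabla F(Y)\|^2\Big)+\frac{\sigma^2x}{\tau}.$$

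*Proof.* By the contraction principle, $w\mapsto w-\tau F(\mu+w)$ is a bi-Lipschitz bijection. Changing variables in the integral of the Gaussian density gives

$$\mathbb E\Big[\det(I-\tau\nabla F)\exp\Big(\frac{\tau\langle W,F\rangle}{\sigma^2}-\frac{\tau^2\|F\|^2}{2\sigma^2}\Big)\Big]=1.$$

If $\|J\|_{\rm op}\le1/2$, then $|\operatorname{tr}J^j|\le2^{2-j}\|J\|^2$ for $j\ge2$. The series of the logarithm then gives $\log\det(I-J)\ge-\operatorname{tr}J-\|J\|^2$. We apply this to $J=\tau\nabla F$ and use Markov's inequality. ∎

For $z=E+i\eta$ with $\eta>0$, we introduce

$$G=(z-Y)^{-1},\qquad g=\tfrac1d\operatorname{tr}G,\qquad\rho=-\operatorname{Im}g,\qquad\omega=z-g,\qquad v=\operatorname{Im}\omega=\eta+\rho,$$

$$N=d\eta\rho=\eta^2\|G\|^2=\sum_i\frac{\eta^2}{\eta^2+(y_i-E)^2},\qquad g_\mu(\omega)=\tfrac1d\operatorname{tr}(\omega-\mu)^{-1}.$$

For fixed $E$, the quantity $N$ is nondecreasing in $\eta$, while $\rho/\eta$ is nonincreasing.

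**Lemma 6 (Self-consistent equation).** *With probability at least $1-d^{-12}$, we have $\|W\|_{\rm op}\le3$ and*

$$|g-g_\mu(\omega)|\lesssim\frac{L}{d\eta}$$

*for all $E\in\Lambda$ and $\eta\in[d^{-2},d]$ such that $N\ge1$.*

*Proof.* Fix $z$ and a deterministic $\omega'$ with $v'=\operatorname{Im}\omega'>0$. Let $B=(\omega'-\mu)^{-1}$, so that $\|v'B\|_{\rm op}\le1$, and consider

$$F(Y)=\tfrac12\eta^2v'(GB+BG).$$

The derivative of $G$ in a direction $X$ is $GXG$. Hence the real and imaginary parts of $F$ are 1-Lipschitz maps of $\mathbb S_d$, with squared norm at most $\eta^2N$ and Jacobian norm at most $N$.

An orthonormal basis $(X_j)$ of $\mathbb S_d$ satisfies $\sum_jX_jGX_j=\frac12(\operatorname{tr}(G)I+G)$. Extending $S$ by complex linearity, we obtain

$$S(F)=\eta^2v'\Big(\operatorname{tr}\big((W-g)GB\big)-\tfrac1d\operatorname{tr}(G^2B)\Big).$$

The last term contributes at most $N/d$ in modulus.

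Put $N'=N+d\eta^2\le d+d^3$. We apply Lemma 5 to $\pm\operatorname{Re}F$ and $\pm\operatorname{Im}F$, with $x=CL$ and all $\tau=2^{-j}$, $1\le j\le5\log_2d$. Choosing afterwards $\tau\asymp1/(N'+2)$ gives

$$\eta^2v'\,\big|\operatorname{tr}\big((W-g)GB\big)\big|\lesssim L(N'+1)/d.\tag{1}$$

Consider the region $\eta\in[d^{-2},d]$, $|\omega'|\le2d^2$, $v'\ge d^{-2}$. When $\|W\|_{\rm op}\le3$, both sides of (1) are $d^{O(1)}$-Lipschitz in $(\eta,\omega')$ there, uniformly in $\mu$, and the right side is at least $1/d$. A union bound over $\Lambda$ and a net of polynomial size therefore gives (1) on the whole region with the stated probability.

We may now take $\omega'=\omega$, for which $N'=d\eta v$. The identity $(\omega-\mu)G=I+(W-g)G$ yields

$$g-g_\mu(\omega)=\tfrac1d\operatorname{tr}\big((W-g)GB\big).$$

The claim follows from (1) and $N'\ge1$. ∎

The next lemma says that eigenvalues cannot be dense near $E$ unless many of them lie above $E$. Let

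$$U=Dd,\qquad m(\eta)=\#\{i:|y_i-E|\le\eta\},\qquad k(x)=\#\{i:y_i\ge x\}.$$

**Lemma 7 (Eigenvalue counts).** *On the event of Lemma 6, for all $E\in\Lambda$ and $\eta\in[d^{-2},1]$,*

$$m(\eta)\lesssim D+U\eta^2+\eta\sqrt{U\,k(E+\eta)}.$$

*Proof.* Let $\mu_i$ be the eigenvalues of $\mu$, and define

$$\alpha_i=\arg(z-y_i),\qquad\phi_i=\arg(\omega-\mu_i),\qquad\chi(\alpha)=\alpha-\sin\alpha\cos\alpha,\qquad K(\eta)=\sum_i\chi(\alpha_i).$$

All angles lie in $(0,\pi)$. Since $\chi'=2\sin^2$, we have $\frac23\sin^3\alpha\le\chi(\alpha)\le\frac23\alpha^3$. In parts (i) and (ii) we prove

$$m(\eta)^2\lesssim D^2+U\eta^2K(\eta),\tag{2}$$

and in part (iii) we bound $K$. To prove (2) we may assume $m(\eta)\ge2D$. Then

$$N\ge m(\eta)/2\ge D,\qquad K(\eta)\ge\chi(\pi/4)\,m(\eta)\gtrsim D.$$

*Part (i): integrating the equation.* Consider the holomorphic function

$$\Psi(z)=\frac1d\sum_i\log(z-y_i)-\frac1d\sum_i\log(\omega-\mu_i)-\frac{g^2}{2},\qquad\Psi'=(g-g_\mu(\omega))(1-g').$$

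At height $d$ we have $|g|\le1/d$. Weyl's inequality and $\|W\|_{\rm op}\le3$ then give $|\Psi(E+id)|\lesssim1/d$. On the segment from $z$ to $E+id$, Lemma 6 applies, and $|1-g'|\le1+\rho/\eta=v/\eta$, where $\rho$ and $v$ are the values at $z$. Integrating,

$$|\Psi(z)|\lesssim\frac{L^2v}{d\eta}=\frac{L^2v\rho}{N}\le\frac{L^2v\rho}{D}.$$

*Part (ii): comparing angles.* Let $e=|g-g_\mu(\omega)|$. By Lemma 6, $e\lesssim L\rho/D$, and in particular $e\le\rho/2$. From the definitions,

$$\frac1d\sum_i\sin\alpha_i\cos\alpha_i=\eta\operatorname{Re}g,\qquad\frac1d\sum_i\sin\phi_i\cos\phi_i=v\operatorname{Re}g_\mu(\omega),$$

$$\frac1d\sum_i\sin^2\phi_i=-v\operatorname{Im}g_\mu(\omega)\ge\frac{v\rho}2,\qquad\operatorname{Im}\Psi=\frac1d\sum_i(\alpha_i-\phi_i)+\rho\operatorname{Re}g.$$

Using $v=\eta+\rho$, we obtain

$$\begin{aligned}
\frac{K(\eta)}d&\ge\frac1d\sum_i\chi(\phi_i)-|\Psi(z)|-ve\\
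&\ge\frac{2}{3d}\sum_i\sin^3\phi_i-\frac{CL^2v\rho}{D}&&\text{(part (i))}\\
&\ge\frac23\Big(\frac{v\rho}2\Big)^{3/2}-\frac{CL^2v\rho}D&&\text{(Jensen's inequality).}
\end{aligned}$$

Let $C'$ be a large constant and recall that $D^4=dL^4$. There are two cases.

- If $\sqrt{v\rho}\le C'L^2/D$, then $\rho^2\lesssim L^4/D^2=D^2/d\lesssim DK(\eta)/d$.
- Otherwise $K(\eta)/d\gtrsim\rho^3$. Since also $K(\eta)/d\gtrsim D/d\ge D^{-3}$, a weighted geometric mean gives $K(\eta)/d\gtrsim\rho^2/D$.

In both cases $m(\eta)^2\le4d^2\eta^2\rho^2\lesssim U\eta^2K(\eta)$, which proves (2).

*Part (iii): bounding $K$.* For $y_i<E$ we have $\alpha_i\le\eta/(E-y_i)$. Therefore

$$K(\eta)\lesssim\sum_{j\ge0}8^{-j}k(E-2^j\eta).\tag{3}$$

Let $j_*$ maximize $4^{-j}k(E-2^j\eta)$ over $j\ge0$. Call the maximum $K_*$ and put $\eta_*=2^{j_*}\eta$. By (3) and maximality,

$$K(\eta)\lesssim K_*,\qquad K(\eta_*)\lesssim k(E-\eta_*)\le m(\eta_*)+k(E+\eta).$$

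If $\eta_*\le1$, then (2) at scale $\eta_*$ is a quadratic inequality in $m(\eta_*)$, which gives $m(\eta_*)\lesssim D+U\eta_*^2+k(E+\eta)$. Hence

$$K_*=(\eta/\eta_*)^2\,k(E-\eta_*)\lesssim D+U\eta^2+k(E+\eta).$$

If $\eta_*>1$, the same bound holds because $K_*\le d\eta^2$. Inserting it in (2) completes the proof. ∎

**Proof of Theorem 1.** We work on the event of Lemma 6 for both $Y$ and $-Y$. Let $a<b$ be in $\Lambda$, and set

$$\delta=b-a\ge d^{-2},\qquad\varphi(x)=\min\{(x-a)_+,\delta\}.$$

Then $f_a-f_b=\varphi(Y)-\varphi(-Y)$, and the two terms are orthogonal. Put $A=\|\varphi(Y)\|^2$. Since $U=2D/\sigma^2$, it suffices by symmetry to prove

$$\sum_{i\le j}\varphi[y_i,y_j]^2\lesssim L(D^2+UA).\tag{4}$$

For $x'\le x$, let $r=\max\{|x-a|,|x'-a|\}$. We claim that

$$0\le\varphi[x,x']\le\min\{1,\ 2\delta/r,\ 2\varphi(x)/r\}.\tag{5}$$

The first bound holds because $\varphi$ is 1-Lipschitz. The divided difference vanishes unless $x>a$ and $x'<b$. In that case $x-x'\ge r-\delta$, which gives the second bound. If $r=x-a$, the third follows from the first two, since $\varphi(x)=\min\{r,\delta\}$. Otherwise $r=a-x'$, and it follows from $x-x'\ge r$.

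We have $k(a+\eta)\le A/\min\{\eta,\delta\}^2$. Lemma 7 with $E=a$ thus gives

$$m(\eta)\lesssim U\eta^2+\big(D+\sqrt{UA}\big)\max\{1,\eta/\delta\}.\tag{6}$$

We group the pairs of eigenvalues according to $r$. For a dyadic $\eta\in[d^{-2},1]$, the pairs with $r\in(\eta/2,\eta]$ contribute, by (5), at most a constant times

$$\min\Big\{\frac{m(\eta)A}{\eta^2},\ \ m(\eta)^2\min\{1,\delta/\eta\}^2\Big\}.$$

This is $O(D^2+UA)$: use the first expression when the first term dominates in (6), and the second expression otherwise.

There are $O(L)$ such scales. If $\eta_0$ is the smallest, the pairs with $r\le\eta_0$ contribute at most $m(\eta_0)^2\lesssim D^2+UA$. The pairs with $r>1$ contribute at most $4dA$ by (5). Summing proves (4). ∎

**Proof of Theorem 2.**

*Part (i): the aggregation inequality.* We recall the argument of Bellec (2018). The objective can be written as

$$H(q)=\|f_q-Y\|^2+2\sigma^2\sum_aq_a\operatorname{div}f_a+\tfrac12\sum_aq_a\|f_a-f_q\|^2.$$

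Let $e_b$ be the point mass at $b\in\Lambda$. Since $H$ is the sum of $\frac12\|f_q\|^2$ and an affine function of $q$, optimality gives $H(e_b)\ge H(\hat q)+\frac12\|f_b-\hat f\|^2$. We expand $Y=\mu+W$ and use

$$\sum_a\hat q_a\|f_a-\hat f\|^2+\|\hat f-f_b\|^2=\sum_a\hat q_a\|f_a-f_b\|^2$$

to obtain

$$\|\hat f-\mu\|^2-\|f_b-\mu\|^2\le\sum_a\hat q_a\Big(2S(f_a-f_b)-\tfrac12\|f_a-f_b\|^2\Big).\tag{7}$$

*Part (ii): the stochastic term.* Proximal maps are 1-Lipschitz, so each $F=f_a-f_b$ is 2-Lipschitz. We apply Lemma 5 with $\tau=c/(LD)$ and $x=20L$ to all pairs, of which there are at most $16d^4$. Together with Theorem 1, and for $c$ small, this gives with probability at least $1-d^{-10}$

$$S(F)\le\tfrac\tau2\|F\|^2+C\tau LD\big(\sigma^2D+\|F\|^2\big)+\frac{20\sigma^2L}\tau\le\tfrac14\|F\|^2+C\sigma^2L^2D.$$

So the right side of (7) is $O(\sigma^2d^{1/4}L^3)$ for all $b\in\Lambda$. This event also includes $\|W\|_{\rm op}\le3$.

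*Part (iii): from the grid to the path.* Let $u_i$ be unit eigenvectors of $Y$, and let $T_\lambda=\sum_{|y_i|>\lambda}\operatorname{sign}(y_i)u_iu_i^\top$. The loss is continuous in $\lambda$ and, except at finitely many points,

$$\frac{\mathrm d}{\mathrm d\lambda}\|f_\lambda-\mu\|^2=2\lambda\|T_\lambda\|_*-2\langle T_\lambda,W\rangle.$$

This derivative is nonnegative for $\lambda\ge3$, and at most $12d$ in modulus for $\lambda\le3$. Restricting $\lambda$ to $\Lambda$ therefore costs at most $12/d=6\sigma^2$, which proves the first claim.

We always have $\|\hat f-\mu\|\le3\sqrt d+\|W\|$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(d^{-4})$ to the risk. This proves the second claim. ∎

## B Lower bound

Let $\rho_{\rm sc}(s)=\frac1{2\pi}\sqrt{(4-s^2)_+}$. Let $\mathcal G$ be the set of $Y\in\mathbb S_d$ such that

$$\|Y\|_{\rm op}\le2+d^{-3/5},\qquad\sup_s\Big|\#\{i:y_i\ge s\}-d\int_s^\infty\rho_{\rm sc}\Big|\le d^{1/10}.$$

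We use the following consequence of eigenvalue rigidity (Erdős et al., 2012, Theorems 2.1 and 2.2): *for $d$ large, $\mathbb P(W\notin\mathcal G)\le d^{-100}$.*

**Proof of Theorem 3.** Put

$$t_1=c_1d^{-1/4},\qquad t_0=Tt_1,\qquad\lambda_*=2-t_1^2,\qquad V=\frac1{dt_1}.$$

The small constant $c_1$ is fixed in part (iii) and the large constant $T$ in part (v). Implicit constants never depend on $T$, and do not depend on $c_1$ until it is fixed. Terms $o(1)$ refer to $d\to\infty$ with $c_1$ and $T$ fixed.

*Part (i): two priors.* For $t=t_i$, $i\in\{0,1\}$, let

$$\gamma_i=(1-t)+\frac1{1-t}=2+\frac{t^2}{1-t}.$$

Under the $i$-th prior, $\mu=xx^\top$, where $x\in\mathbb R^d$ has density proportional to

$$\exp\Big(-\frac{d\gamma_i}2\|x\|^2+\frac d4\|x\|^4\Big)\mathbf 1\{\|x\|\le1\}.$$

We write $\mathbb P_i$ and $\mathbb E_i$ for the resulting joint law of $(\mu,Y)$ and its expectation, and $p_i$ for the density of $Y$ relative to the law of $W$.

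The direction of $x$ is uniform. The log-density $\psi$ of $\theta=\|x\|^2$ satisfies

$$\psi'(1-s)=\frac d2\Big(\frac{s^2}{1-s}-\frac{t^2}{1-t}\Big)-\frac1{1-s}.$$

This is at least $cdt^2$ for $s\ge3t/2$, and at most $-cdt^2$ for $s\le3t/4$. Compare the density at $\theta\le1-2t$ with that at $\theta+t/2$, and the density at $\theta\ge1-t/2$ with that at $\theta-t/4$. We obtain

$$\mathbb P_i\big(1-\theta\notin[t/2,2t]\big)\le2e^{-cdt^3}=o(1).\tag{8}$$

Let $x,x'$ be independent draws from the prior. The inner product $\xi$ of their directions has density at most $C\sqrt d\,(1-\xi^2)^{(d-3)/2}$ on $[-1,1]$. Hence

$$\mathbb E\,p_i(W)^2=\mathbb E\,e^{d\langle x,x'\rangle^2/2}\le\mathbb E\,e^{d\xi^2/2}\lesssim\sqrt d.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P_i(Y\notin\mathcal G)\le d^{-40}.\tag{9}$$

*Part (ii): the posterior.* The likelihood ratio of $\mu=xx^\top$ against $\mu=0$ is $\exp(\frac d2x^\top Yx-\frac d4\|x\|^4)$. Its quartic term cancels that of the prior. The posterior density of $x$ is therefore proportional to

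$$\exp\Big(-\frac d2x^\top(\gamma_i-Y)x\Big)\mathbf 1\{\|x\|\le1\}.$$

Let $Y\in\mathcal G$. Then $\gamma_i-Y\succeq(t^2/2)I$, and the posterior is $N(0,G_i/d)$ conditioned on the unit ball, where $G_i=(\gamma_i-Y)^{-1}$.

The Stieltjes transform of the semicircle law gives

$$\int\frac{\rho_{\rm sc}(s)}{\gamma_i-s}\,\mathrm ds=1-t,\qquad\int\frac{\rho_{\rm sc}(s)}{(\gamma_i-s)^2}\,\mathrm ds=\frac{(1-t)^2}{1-(1-t)^2}\le\frac1t.$$

Integrating by parts against the counting function,

$$\operatorname{tr}G_i=d(1-t)+O(d^{1/10}t^{-2})=d\big(1-t+o(t)\big),\qquad\operatorname{tr}G_i^2\le\frac dt+O(d^{1/10}t^{-4})\lesssim\frac dt.\tag{10}$$

Under $N(0,G_i/d)$, the squared norm thus has mean $1-t+o(t)$ and variance $O(1/(dt))=o(t^2)$. So the unit ball has probability $1-o(1)$, uniformly over $Y\in\mathcal G$. This has three consequences on $\mathcal G$.

First, for a number $Z_i$ that does not depend on $Y$,

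$$p_i(Y)=(1+o(1))\,Z_i\det(\gamma_i-Y)^{-1/2}.\tag{11}$$

Second, the posterior mean $\beta_i=\mathbb E_i[\mu\mid Y]$ satisfies $0\preceq\beta_i\preceq2G_i/d$. Since $\|\beta_i\|\le1$ everywhere, (9) and (10) give

$$\|\beta_i\|^2\lesssim\frac1{dt_i}\ \text{ on }\mathcal G,\qquad\mathbb E_i\|\beta_i\|^2\lesssim\frac1{dt_i}.\tag{12}$$

Third, by the Cauchy–Schwarz inequality, conditioning changes the second moment of each linear form by a factor $1+o(1)$. For a unit eigenvector $u_j$ of $Y$ this means

$$u_j^\top\beta_iu_j=\frac{1+o(1)}{d(\gamma_i-y_j)}.\tag{13}$$

*Part (iii): the gain of thresholding.* The gain of an estimator over the zero estimator is

$$\Gamma_i(h)=\mathbb E_i\big[\|\mu\|^2-\|h-\mu\|^2\big]=\mathbb E_i\big[2\langle h,\beta_i\rangle-\|h\|^2\big].$$

Let $t=t_1$ and $Y\in\mathcal G$. Note that $dt^3$ is much larger than $d^{1/10}$. There are $O(dt^3)$ eigenvalues with $|y_j|>\lambda_*$, and each is thresholded to at most $2t^2$ in modulus. Hence $\|f_{\lambda_*}\|^2\lesssim dt^7$.

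At least $cdt^3$ eigenvalues exceed $2-t^2/2$. By (13), each contributes at least $c/d$ to $\langle f_{\lambda_*},\beta_1\rangle$. The other positive eigenvalues contribute nonnegative amounts, and the negative ones contribute $O(t^5)$ in total. Therefore

$$2\langle f_{\lambda_*},\beta_1\rangle-\|f_{\lambda_*}\|^2\ge ct^3-Cdt^7=t^3(c-Cc_1^4).$$

We fix $c_1$ so that the last factor is at least $c/2$. The complement of $\mathcal G$ is negligible, by (9) and $\|f_{\lambda_*}\|\le1+\|W\|$. Since $t_1^3=c_1^4V$, there is an absolute $c_2>0$ such that

$$\Gamma_1(f_{\lambda_*})\ge c_2V.\tag{14}$$

*Part (iv): the priors are hard to distinguish.* Let $\ell=p_1/p_0$. We couple the two models by

$$Y_i=W+\theta_iuu^\top,$$

where $W,u,\theta_0,\theta_1$ are independent, $u$ is uniform on the sphere, and $\theta_i$ has the law of $\|x\|^2$ under the $i$-th prior. With probability $1-o(1)$, all of $W,Y_0,Y_1$ belong to $\mathcal G$. By the matrix determinant lemma,

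$$\det(\gamma_j-Y_i)=a_{ij}\det(\gamma_j-W),\qquad a_{ij}=1-\theta_i\,u^\top(\gamma_j-W)^{-1}u.$$

Given $W\in\mathcal G$, (10) shows that this quadratic form has mean $1-t_j+o(t_j)$. Its variance is at most $2d^{-2}\operatorname{tr}(\gamma_j-W)^{-2}=o(t_j^2)$. Together with (8), this gives $a_{ij}\asymp t_i+t_j$ with probability $1-o(1)$.

In the following ratio, the numbers $Z_i$ and the determinants of $\gamma_j-W$ cancel. By (11), with probability $1-o(1)$,

$$\frac{\ell(Y_1)}{\ell(Y_0)}=(1+o(1))\Big(\frac{a_{10}\,a_{01}}{a_{11}\,a_{00}}\Big)^{1/2}\lesssim\frac{t_0+t_1}{\sqrt{t_0t_1}}\lesssim\sqrt T.$$

Since $\mathbb E\,\ell(Y_0)=1$, Markov's inequality gives $\mathbb P(\ell(Y_0)>T^{1/6})\le T^{-1/6}$. Hence, for an absolute $C_3$,

$$\mathbb P_1\big(\ell>C_3T^{2/3}\big)\le T^{-1/6}+o(1).\tag{15}$$

*Part (v): conclusion.* The average regret of $h$ against $f_\infty$ under prior 0 is $r_0(h)=-\Gamma_0(h)$. Its average regret against $f_{\lambda_*}$ under prior 1 is $r_1(h)=\Gamma_1(f_{\lambda_*})-\Gamma_1(h)$. Suppose that both are at most $V/T$.

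From $2\langle h,\beta_0\rangle\le\frac12\|h\|^2+2\|\beta_0\|^2$ and (12) we get

$$\mathbb E_0\|h\|^2\le4\,\mathbb E_0\|\beta_0\|^2+2V/T\lesssim V/T.$$

Let $\mathcal A=\{\ell\le C_3T^{2/3}\}$. We bound $2\langle h,\beta_1\rangle-\|h\|^2$ by $2\|h\|\|\beta_1\|$ on $\mathcal A$, and by $\|\beta_1\|^2$ elsewhere. This gives

$$\begin{aligned}
\Gamma_1(h)&\le2\big(C_3T^{2/3}\,\mathbb E_0\|h\|^2\big)^{1/2}\big(\mathbb E_1\|\beta_1\|^2\big)^{1/2}+\mathbb E_1\big[\|\beta_1\|^2\mathbf 1_{\mathcal A^c}\big]&&\text{(Cauchy–Schwarz)}\\
&\lesssim V\big(T^{-1/6}+o(1)\big)&&\text{(by (9), (12), (15)).}
\end{aligned}$$

On the other hand, (14) gives $\Gamma_1(h)\ge(c_2-1/T)V$. These bounds are incompatible once $T$ is a large absolute constant and $d$ is large. We have shown that every $h$ satisfies

$$\max\{r_0(h),r_1(h)\}>V/T\asymp\sigma^2d^{1/4}.\tag{16}$$

Both priors are carried by rank-one matrices of norm at most one, so the theorem follows. ∎

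**Proof of Corollary 4.** Consider the points of $\mathbb R^2$ that dominate $(r_0(h),r_1(h))$ coordinatewise for some $h$. They form a convex set, because the risk is convex in $h$. By (16), this set is disjoint from $(-\infty,V/T]^2$. Separating the two sets gives $q\in[0,1]$ such that

$$(1-q)\,r_0(h)+q\,r_1(h)\ge V/T$$

for every $h$ with finite risks.

Identify $\mathbb R^n$ with $\mathbb S_d^k$, and take the $2^k$ estimators that apply either $f_\infty$ or $f_{\lambda_*}$ to each block. Each is the proximal map of a convex penalty. Independently for each block, draw a label $i\sim\mathrm{Bernoulli}(q)$ and then a signal from the $i$-th prior.

Conditionally on the other blocks, the last inequality applies to each block of any estimator. Summing over blocks, the average regret against the candidate indexed by the labels is at least $kV/T$. The best candidate does at least as well as that one. Finally, $k\asymp\log M$ and $d\asymp(n/k)^{1/2}$, so $kV/T\asymp\sigma^2(\log M)^{7/8}n^{1/8}$. ∎
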